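# Exact Worst-Case Convergence of Unknown Input Observers for a Class of Semilinear Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of the unknown input observer of Cristofaro and Ferrante is studied for PDE/ODE cascades with an incrementally sector bounded nonlinearity. The existing analysis in effect lets the slope of the nonlinearity vary freely in time and space, although the true slope is produced by a static map and a boundary signal. This relaxation is shown to be exact for the worst nonlinearity in the sector, provided that the fastest channel entering the nonlinearity is unique, is driven by the nonlinearity, and is directly excited by the unknown input. Under this condition, one fixed nonlinearity and arbitrarily small inputs approximate every admissible slope field in measure on any finite horizon. A necessary and sufficient condition for exponential convergence over the sector follows. Under further analyticity, controllability and observability assumptions, the worst rate is approached along periodic plant trajectories. An example shows that the condition on the fastest channel cannot be omitted.

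## I. Introduction

### A. Background and motivation

Flows in pipes, channels and roads are modeled by hyperbolic equations and are usually measured only at the ends of the domain. When a lumped subsystem generates the inflow, the model is a PDE/ODE cascade. Cristofaro and Ferrante [1] proposed an unknown input observer for semilinear cascades of this type and gave sufficient conditions for its convergence.

Their analysis uses an incremental sector condition [2] and regards the plant state as an exogenous signal. It therefore covers every linear system obtained by replacing the nonlinearity with a matrix $\Delta(t,z)$ that varies freely in the sector. This is the distributed version of a standard embedding for Lipschitz observers [3].

The relaxation looks wasteful. The true slope is $Df(Tx(t,z))$, where $f$ is the same at all points and $x$ is determined by a boundary signal. There is no evident reason why a static map and a function of time should produce an arbitrary function of time and space. We ask the following question.

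*Which slope fields can the unknown input produce, and does an analysis that ignores the plant equation reject valid observers?*

Related questions have been studied in finite dimensions. Dynamic multipliers do not in general preserve incremental positivity [4]; see [5] for a recent account. All incremental quadratic constraints for repeated ReLU functions are described in [6]. In these results the arguments of the nonlinearity are free variables. Here they obey a PDE that contains the nonlinearity itself.

For switched linear systems, converse Lyapunov theorems are given in [7]. Periodic products determine the growth rate of bounded sets of matrices [8] and of precompact sets of compact operators, but precompactness cannot be dropped [9]. These results do not say which coefficients a nonlinear plant can generate. To our knowledge, the question above has not been addressed.

### B. Contributions

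The main results require Assumption 1 on the fastest channel. They allow any number of channels, space-dependent speeds and vector nonlinearities.

- There is a nonlinearity $f^\star$, depending only on the sector, for which arbitrarily small smooth inputs approximate every slope field (Theorem 1).
- For $f^\star$, the worst amplification of the estimation error equals that of the relaxed system at every time. Hence the observer converges exponentially for every nonlinearity in the sector if and only if the relaxed system is uniformly exponentially stable (Theorem 2).
- If Assumption 2 also holds, the growth rate of the relaxed system is the supremum of the Floquet exponents along periodic plant trajectories. Smooth nonlinearities and arbitrarily small inputs suffice (Theorem 3).

The characterization is not a finite test, and it concerns the worst case over the sector. A particular nonlinearity may behave better.

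Two ingredients are classical. Storing a dense list of patterns in one function is the usual way to build universal functions [10], and trace arguments on ideals come from the theory of irreducible semigroups [11]. The new step is to recall the stored patterns through the boundary of a coupled hyperbolic system.

Section II states the problem, and Section III constructs the slope fields. Section IV treats stability, and Section V gives two examples.

### C. Notation

The symbols $S_j$ and $M_j$ denote rows of $S$ and $M$, while $T_j$ denotes a column of $T$. We write $Df$ for the Jacobian and $\operatorname{spr}$ for the spectral radius. The state space is $\mathcal X=\mathcal L^2((0,1);\mathbb R^{n_x})\times\mathbb R^{n_\chi}$, with norm $\|\cdot\|$. The norm of $\mathcal X_\infty=\mathcal L^\infty\times\mathbb R^{n_\chi}$ is $\|\cdot\|_\infty$, and $\Pi\colon\mathcal X\to\mathbb R^{n_\chi}$ is the projection. Spaces are complexified in spectral arguments. Solutions are understood in the mild sense. The constant $\kappa$ may change from line to line.

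## II. Problem Statement and Outline of Solution

### A. Problem Setup

We consider the plant of [1], with the known input set to zero:

$$
\begin{aligned}
&\partial_tx+\Lambda(z)\partial_zx+Sf(Tx)=0,\qquad z\in(0,1),\\
&x(t,0)=M\chi(t),\qquad \dot\chi=A\chi+Ew,\\
&y_1=Cx(t,0),\qquad y_2=Nx(t,1).
\end{aligned}\tag{1}
$$

Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n_x})$ is continuous and positive on $[0,1]$, $f\colon\mathbb R^{n_t}\to\mathbb R^{n_t}$, and $w$ is unknown. As in [1], $CME$ has full column rank. Given gains $K_1$ and $L$, set $H=E(CME)^\dagger$ and $F=(I-HCM)A-K_1CM$. The observer is a copy of the PDE with inflow $M\hat\chi$, where

$$
\hat\chi=\psi+Hy_1,\qquad \dot\psi=F\psi+(K_1+FH)y_1+L\big(y_2-N\hat x(t,1)\big).
$$

By [1], the error $\epsilon=(\epsilon_x,\epsilon_\chi)=(x-\hat x,\chi-\hat\chi)$ satisfies

$$
\begin{aligned}
&\partial_t\epsilon_x+\Lambda\partial_z\epsilon_x+S\big(f(Tx)-f(Tx-T\epsilon_x)\big)=0,\\
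&\epsilon_x(t,0)=M\epsilon_\chi,\qquad \dot\epsilon_\chi=F\epsilon_\chi-LN\epsilon_x(t,1).
\end{aligned}\tag{2}
$$

After completing the square, the sector condition of [1], with matrices $U_2\succ U_1\succeq0$, reads

$$
|f(a)-f(b)-U(a-b)|\le|V(a-b)|,
$$

where $U=U_1+U_2$ and $V=(U_1^2+U_2^2)^{1/2}\succ0$. Replacing $(T,f,U)$ by $(VT,f\circ V^{-1},UV^{-1})$, we may take $V=I$. The admissible nonlinearities and slopes are then

$$
\mathcal F=\{f: y\mapsto f(y)-Uy\text{ is 1-Lipschitz}\},\qquad \mathbb K=\{\Delta:\|\Delta-U\|\le1\}.
$$

### B. Abstract Formulation of the Relaxed Error Dynamics

A *slope field* is a measurable function $\Delta(t,z)$ with values in $\mathbb K$. The relaxed system is

$$
\begin{aligned}
&\partial_t\epsilon_x+\Lambda\partial_z\epsilon_x+S\Delta(t,z)T\epsilon_x=0,\\
&\epsilon_x(t,0)=M\epsilon_\chi,\qquad \dot\epsilon_\chi=F\epsilon_\chi-LN\epsilon_x(t,1).
\end{aligned}\tag{3}
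$$

Every solution of (2) solves (3) for some field. Indeed, with $a=T\epsilon_x$ and $b=f(Tx)-f(Tx-a)$, take $\Delta=U+(b-Ua)a^\top/|a|^2$, and $\Delta=U$ where $a=0$.

For $\Delta\equiv U$, system (3) defines a $\mathcal C_0$-semigroup $\mathscr T$. Its generator $\mathscr A$ is a bounded perturbation of the one in [1]. For a bounded matrix function $P(z)$, let $\mathcal D_P\epsilon=(SPT\epsilon_x,0)$. Then (3) reads

$$
\dot\epsilon=\mathscr A\epsilon-\mathcal D_{\Delta(t,\cdot)-U}\,\epsilon .
$$

Let $\Phi_\Delta(t,s)$ be its evolution operator, put $\Phi_\Delta(t)=\Phi_\Delta(t,0)$, and define

$$
\Gamma(t)=\sup_\Delta\|\Phi_\Delta(t)\|,\qquad \omega^\star=\lim_{t\to\infty}\frac{\log\Gamma(t)}t,\qquad \tau=\int_0^1\max_j\frac1{\lambda_j(z)}\,dz .
$$

The limit exists because $\Gamma$ is submultiplicative and locally bounded. The following properties are proved in the Appendix.

**Lemma 1.** *The following hold, with constants independent of the field.*

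1. *$\Phi_\Delta(t)$ is bounded on $\mathcal X$ and on $\mathcal X_\infty$, locally uniformly in $t$. Any solution of the PDE in (3) with continuous inflow satisfies*
$$
\|\epsilon_x(t,\cdot)\|_{\mathcal L^\infty}\le\kappa\max_{s\in[t-\tau,t]}|\epsilon_x(s,0)|,\qquad t\ge\tau .
$$
2. *$\|\Phi_\Delta(\tau)v\|_\infty\le\kappa\|v\|$. The operator $\Phi_\Delta(t)$ is compact for $t\ge\tau$ and of trace class for $t\ge2\tau$.*
3. *If $\Delta_\nu\to\Delta$ in measure on $[0,t]\times[0,1]$, then $\Phi_{\Delta_\nu}(t)\to\Phi_\Delta(t)$ strongly. The convergence is in norm if $t\ge2\tau$.*
4. *For each $\omega\in\mathbb R$ there is $\kappa$ such that $e^{-\omega t}\Gamma(t)\le\kappa\gamma_\omega(t)$ for all $t\ge0$, where*
$$
\gamma_\omega(t)=\sup_{\Delta,\ 0\le s\le t}e^{-\omega s}\|\Pi\Phi_\Delta(s)\Pi^*\|.
$$

### C. Outline of the Proposed Construction

Let $J=\{j:T_j\ne0\}$ be the set of channels entering the nonlinearity.

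**Assumption 1.** The channels can be numbered so that $T_1\ne0$, $S_1\ne0$, $M_1E\ne0$, and $\lambda_j<\lambda_1$ almost everywhere for each $j\in J\setminus\{1\}$.

For constant speeds, this holds on an open dense set of data $(\Lambda,S,T,M,E)$. It holds in Example 1 of [1], but not in Example 2 of [1].

Just behind the front of a short input pulse, the slower channels are negligible and the fastest one solves a scalar ODE in $z$. Its solution sweeps an interval of amplitudes, on which a slope profile can be stored in $f$. We store different profiles at widely separated amplitudes. A train of pulses, each much larger than its predecessors, then recalls one profile after another.

## III. Generation of Slope Fields

Assumption 1 is in force throughout this section.

### A. A universal nonlinearity

A *template* is a smooth map $g\colon\mathbb R^{n_t}\to\mathbb R^{n_t}$ with $\max\|Dg\|<1$ and with compact support not containing the origin. Let $r_g$ solve

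$$
\lambda_1(z)r'=-S_1\big(UT_1r+g(T_1r)\big),\qquad r(0)=1. \tag{4}
$$

By uniqueness, $r_g>0$ on $[0,1]$. The *profile* of $g$ is

$$
P_g(z)=U+Dg\big(T_1r_g(z)\big).
$$

It depends continuously on $g$ in the $\mathcal C^1$ norm.

**Lemma 2.** *The profiles of templates are dense in $\mathcal L^1((0,1);\mathbb K)$.*

*Proof.* Since $S_1$ and $T_1$ are nonzero, there is $\Delta_1\in\operatorname{int}\mathbb K$ with $\gamma=S_1\Delta_1T_1\ne0$. It suffices to approximate a function $P\in\mathcal C^1([0,1];\operatorname{int}\mathbb K)$ that equals $\Delta_1$ near both endpoints.

Put $z_0=1$ if $\gamma>0$ and $z_0=0$ otherwise. For $r_0>0$, solve the linear system

$$
\lambda_1r'=-S_1v,\qquad v'=PT_1r',\qquad r(z_0)=r_0,\quad v(z_0)=r_0\Delta_1T_1 .
$$

The scalar $q=S_1v$ satisfies $\lambda_1q'=-S_1PT_1q$, so it keeps the sign of $\gamma$. Thus $r$ is a $\mathcal C^1$ diffeomorphism of $[0,1]$ onto an interval $[r_0,r_1]$. By linearity, we can choose $r_0$ so that $r(0)=1$.

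Define $G(r(z))=P(z)-U$, and $G=\Delta_1-U$ outside $[r_0,r_1]$. Then $G\in\mathcal C^1(\mathbb R)$, $\max\|G\|<1$, and

$$
v(z)=UT_1r(z)+\int_0^{r(z)}G(s)T_1\,ds. \tag{5}
$$

Write $y=sT_1+y^\perp$ with $y^\perp\perp T_1$, and set

$$
g_0(y)=\int_0^sG(s')T_1\,ds'+G(s)\zeta(y^\perp),\qquad \zeta(y^\perp)=\frac{y^\perp}{\sqrt{1+|y^\perp|^2/\delta^2}} .
$$

The map $\zeta$ preserves $T_1^\perp$ and satisfies $|\zeta|\le\delta$, $\|D\zeta\|\le1$ and $D\zeta(0)=I$. Hence $Dg_0(sT_1)=G(s)$ and, for small $\delta$,

$$
\sup\|Dg_0\|\le\max\|G\|+\delta\max\|G'\|/|T_1|<1 .
$$

Finally let $g(y)=\theta(\log|y|)g_0(y)$, where $\theta\in\mathcal C_c^\infty(\mathbb R;[0,1])$ equals one near $\log(|T_1|[r_0,r_1])$. Since $|g_0(y)|\le|y|$, we have $\|Dg\|\le\sup\|Dg_0\|+\max|\theta'|$. This is less than one if $\theta$ varies slowly enough. By (5), $r$ solves (4), so $P_g=P$. Mollifying $g$ gives templates whose profiles tend to $P$. ∎

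Choose a sequence $(g_k)_{k\ge1}$ that is $\mathcal C^1$-dense among templates and repeats each of its terms infinitely often. Choose $a_k\in(0,1)$ with $\operatorname{supp}g_k\subset\{a_k\le|y|\le1/a_k\}$, and scales $R_k>0$ with $R_{k+1}\le a_ka_{k+1}R_k/(k+1)$. Define

$$
f^\star(y)=Uy+\sum_{k\ge1}R_k\,g_k(y/R_k). \tag{6}
$$

The summands are supported in disjoint annuli. So $f^\star\in\mathcal F$, $f^\star(0)=0$, and $f^\star$ is smooth away from the origin. It depends only on the sector. The rescaled map $f_k(y)=f^\star(R_ky)/R_k$ belongs to $\mathcal F$ and satisfies

$$
\begin{aligned}
&f_k(y)=Uy+g_k(y)&&\text{for }1/k<|y|<k,\\
&|f_k(y)-Uy-g_k(y)|\le2/k&&\text{for }|y|<k .
\end{aligned}\tag{7}
$$

The same holds if the sum in (6) is truncated at any index $n\ge k$. Each truncation has the form $Uy+g(y)$ with $g$ a template.

### B. Response to a pulse

Put $\tau_j(z)=\int_0^z\lambda_j^{-1}$, $d_j=\tau_j-\tau_1$ and $\xi=t-\tau_1(z)$. By Assumption 1, $d_j$ is strictly increasing for $j\in J\setminus\{1\}$. The change of variables $(t,z)\mapsto(\xi,z)$ preserves measure.

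Let $f\in\mathcal F$ vanish at zero. Take a solution of (1) starting from rest, extended by zero to negative times. Let $X(\xi,z)$ collect its components in $J$, and write $TX=\sum_{j\in J}T_jX_j$. Integration along characteristics gives

$$
X_j(\xi,z)=M_j\chi\big(\xi-d_j(z)\big)-\int_0^z\frac{S_jf\big(TX(\xi-d_j(z)+d_j(s),s)\big)}{\lambda_j(s)}\,ds. \tag{8}
$$

This equation is causal in $\xi$ and of Volterra type in $z$. For two such solutions, with nonlinearities $f$ and $\tilde f$, Grönwall's inequality yields

$$
\sup_{\xi\le b}|X-\tilde X|\le\kappa\Big(\sup_{t\le b}|\chi-\tilde\chi|+\sup_{\xi\le b}|(f-\tilde f)(T\tilde X)|\Big). \tag{9}
$$

Suprema over $\xi$ include all $z$, and $\kappa$ depends only on the plant matrices and the sector. In particular, $X=0$ for $\xi\le0$.

Fix $\bar w$ with $M_1E\bar w=1$. For $0<h<1$, let $w_h$ be $\bar w$ times a nonnegative smooth function of integral one supported in $(0,h^2)$. Let $(X^{h,g},\chi_h)$ be the response to $w_h$ when $f(y)=Uy+g(y)$. Define

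$$
\varpi(h)=\max\{z-s:\ 0\le s\le z\le1,\ d_j(z)-d_j(s)\le h\text{ for some }j\in J\setminus\{1\}\},
$$

with $\varpi=0$ if $J=\{1\}$. Strict monotonicity gives $\varpi(h)\to0$ as $h\to0$. Put $\mathcal G_h=[h^2,h]\times[\varpi(h),1]$.

**Lemma 3.** *For each template $g$,*

$$
\max_{(\xi,z)\in\mathcal G_h}\big|TX^{h,g}(\xi,z)-T_1r_g(z)\big|\to0\qquad\text{as }h\to0 .
$$

*Proof.* The function $\chi_h$ is bounded on $[0,h]$ uniformly in $h$, and $M_1\chi_h=1+O(h)$ on $[h^2,h]$. By (9), $X=X^{h,g}$ is uniformly bounded for $\xi\le h$.

Let $j\in J\setminus\{1\}$, $\xi\le h$ and $z\ge\varpi(h)$, with $h$ small. The boundary term in (8) vanishes. The integrand vanishes unless $z-s\le\varpi(h)$. Hence $X_j(\xi,z)=O(\varpi(h))$, and therefore also $\int_0^1|X_j(\xi,s)|\,ds=O(\varpi(h))$.

For $\xi\in[h^2,h]$, equation (8) with $j=1$ is thus the integral form of (4), up to an error $O(h+\varpi(h))$. Grönwall's inequality gives the claim. ∎

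### C. Response to a train of pulses

**Theorem 1.** *Let Assumption 1 hold, let $c,\eta>0$, and let $\Delta$ be a slope field on*

$$
\Sigma_c=\{(t,z):0<t-\tau_1(z)<c\}.
$$

*There is a smooth input $w$, supported in $(0,c)$ and with $\sup|w|\le\eta$, such that the solution of (1) from rest with $f=f^\star$ satisfies*

$$
Tx(t,z)\ne0,\qquad \|Df(Tx(t,z))-\Delta(t,z)\|\le\eta
$$

*on $\Sigma_c$, outside a set of measure at most $\eta$. The same input works for every sufficiently long truncation of (6).*

*Proof.* Average $\Delta$ in $\xi$ over equal short intervals and apply Lemma 2. This gives a field that, on each of finitely many equal strips, is the profile of some $g_k$. We can arrange that it is within $\eta/2$ of $\Delta$ outside a set of measure $\eta/2$.

Subdivide these strips into $m$ strips of width $h=c/m$. Let $g^i$ be the template attached to $[ih,(i+1)h]$, for $0\le i<m$. The finite set of templates in use does not depend on $m$. By Lemma 3, we can fix $m$ so large that $c(h+\varpi(h))\le\eta/2$ and

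$$
TX^{h,g^i}\ne0,\qquad\|U+Dg^i(TX^{h,g^i})-P_{g^i}\|\le\eta/4\qquad\text{on }\mathcal G_h \tag{10}
$$

for every $i$. The translates $\mathcal G_h+(ih,0)$ cover $\Sigma_c$ up to measure $\eta/2$.

Given an integer $K$, choose $k_0>k_1>\dots>k_{m-1}\ge K$ with $g_{k_i}=g^i$, and apply

$$
w(t)=\sum_{i=0}^{m-1}R_{k_i}\,w_h(t-ih).
$$

We let $K\to\infty$ with $h$ fixed. Then $\sup|w|\to0$.

Fix $i$. Later pulses do not affect $\chi$ on $t\le(i+1)h$. Earlier pulses have $R_{k_l}/R_{k_i}\le1/K$. Therefore

$$
\chi(t)/R_{k_i}\to\chi_h(t-ih)\qquad\text{uniformly for }t\le(i+1)h .
$$

The function $X/R_{k_i}$ solves (8) with the nonlinearity $f_{k_i}$ and with $\chi/R_{k_i}$ in place of $\chi$. By (7) and (9), it converges to $X^{h,g^i}(\xi-ih,z)$ uniformly for $\xi\le(i+1)h$.

On the compact set $\mathcal G_h+(ih,0)$, the limit of $TX/R_{k_i}$ is bounded and bounded away from zero. For large $K$, the first line of (7) therefore applies there and gives

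$$
Df^\star(TX)=U+Dg^i(TX/R_{k_i}).
$$

By (10), this is eventually within $\eta/2$ of $P_{g^i}$. Since there are finitely many $i$, one $K$ works for all of them.

Apart from $f^\star\in\mathcal F$ and $f^\star(0)=0$, the argument used only (7) for indices up to $k_0$. It thus applies to every truncation at an index $n\ge k_0$. ∎

**Remark 1.** The input takes values on the line spanned by $\bar w$. One scalar disturbance is therefore enough, whatever the dimensions of $x$ and $f$.

## IV. Stability Analysis of the Error Dynamics

### A. Stability with arbitrary inputs

Consider the estimate

$$
\|\epsilon(t)\|\le\kappa e^{-\alpha t}\|\epsilon(0)\|\qquad\forall t\ge0, \tag{11}
$$

where $\kappa,\alpha>0$ may depend on $f$ but not on the solution. Call a solution of (1)–(2) *$\eta$-small* if $w$ is smooth and $\sup|w|$, $\|(x(0),\chi(0))\|$ and $\|\epsilon(0)\|$ are all at most $\eta$.

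**Theorem 2.** *Let Assumption 1 hold and fix any gains $K_1,L$. For $f=f^\star$ and all $t,\eta>0$,*

$$
\sup\frac{\|\epsilon(t)\|}{\|\epsilon(0)\|}=\Gamma(t), \tag{12}
$$

*where the supremum is over $\eta$-small solutions with $\epsilon(0)\ne0$. Consequently, the following are equivalent.*

- *(a) For $f=f^\star$ and some $\eta>0$, (11) holds for all $\eta$-small solutions.*
- *(b) For each $f\in\mathcal F$, (11) holds for all solutions of (1)–(2).*
- *(c) For each $f\in\mathcal F$, (11) holds for (2) with $x$ an arbitrary exogenous signal, as required in [1].*
- *(d) $\omega^\star<0$.*
- *(e) There are $\alpha>0$ and an equivalent norm on $\mathcal X$ in which $\Phi_\Delta(t)$ has norm at most $e^{-\alpha t}$ for all $\Delta$ and $t$.*

*Proof.* The supremum is at most $\Gamma(t)$ because solutions of (2) solve (3).

For the converse, fix a field $\Delta$ and a unit vector $v$. The strip $\Sigma_{\tau+t}$ contains $[\tau,\tau+t]\times(0,1)$. Apply Theorem 1 with tolerance $1/\nu$ to the field $\Delta(\cdot-\tau,\cdot)$, extended by $U$, and move the time origin to $\tau$. We obtain plant solutions $x_\nu$ whose inputs and initial states tend to zero. Outside a subset of $[0,t]\times[0,1]$ of measure $1/\nu$, they satisfy $Tx_\nu\ne0$ and $\|Df^\star(Tx_\nu)-\Delta\|\le1/\nu$.

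Start the error at $\delta v$. With the convention $Df^\star(0)=U$, it solves (3) with the field

$$
\int_0^1Df^\star(Tx_\nu-sT\epsilon_x)\,ds .
$$

As $\delta\to0$, the error tends to zero in $\mathcal L^2$. This field therefore tends to $Df^\star(Tx_\nu)$ in measure on $\{Tx_\nu\ne0\}$. Choose $\delta_\nu\to0$ so that the resulting fields $\Delta_\nu$ tend to $\Delta$ in measure. By Lemma 1(3),

$$
\epsilon(t)/\delta_\nu=\Phi_{\Delta_\nu}(t)v\to\Phi_\Delta(t)v ,
$$

which proves (12).

Formula (12) gives (a)⇒(d). For (d)⇒(e), take $0<\alpha<-\omega^\star$ and the standard norm $\sup_{t,\Delta}e^{\alpha t}\|\Phi_\Delta(t)v\|$; compare [7]. The implications (e)⇒(c)⇒(b)⇒(a) are immediate. ∎

**Remark 2.** Under Assumption 1, any exponential convergence criterion valid for the whole sector implies $\omega^\star<0$. This includes criteria that use the plant equation, a positive bound on $|w|$, or the fact that $f$ is the same at all points.

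### B. Stability with periodic inputs

The inputs in Theorem 1 grow rapidly over a finite horizon. To repeat them, the plant must be brought back to rest, and this pause could destroy the growth of the error. The next assumption rules that out. Let $\mathcal Bq=(Sq,0)$ and $\mathcal C\epsilon=T\epsilon_x$.

**Assumption 2.** The function $\Lambda$ is real analytic, and $(\mathscr A,\mathcal B,\mathcal C)$ is approximately controllable and observable. That is, each of the identities $\mathcal B^*\mathscr T(\cdot)^*v\equiv0$ and $\mathcal C\mathscr T(\cdot)v\equiv0$ implies $v=0$.

The following rank test is proved in the Appendix.

**Lemma 4.** *Assumption 2 holds if $\Lambda$ is constant with distinct entries, all $S_j$ and $T_j$ are nonzero, $(F,LN)$ is controllable, $(F,M)$ is observable, and $F-LNM$ is invertible.*

The operators $\Phi_\Delta(t)$ need not form a precompact set, so [9] does not apply. We prove directly a version of the Berger–Wang formula with a compulsory pause.

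**Proposition 1.** *Let Assumption 2 hold, and let $\omega<\omega^\star$ and $\theta\ge2\tau$. There are $t\ge0$ and a field $\Delta$ such that*

$$
\operatorname{spr}\big(\mathscr T(\theta)\Phi_\Delta(t)\big)>e^{\omega(t+\theta)} .
$$

*Proof.* The operators $e^{-\omega t}\Phi_\Delta(t)$ form a semigroup $\mathcal S$ containing the identity. Put $Q=e^{-\omega\theta}\mathscr T(\theta)$, which is of trace class. Suppose that $\operatorname{spr}(QW)\le1$ for all $W\in\mathcal S$.

*Step 1: a nonzero limit.* By Lemma 1(4), $\gamma_\omega(\nu)\to\infty$. Choose $W_\nu\in\mathcal S$, of duration at most $\nu$, with $\|\Pi W_\nu\Pi^*\|\ge\gamma_\omega(\nu)/2$. Then $\|W_\nu\|\to\infty$ and $\|W_\nu\|\le\kappa\gamma_\omega(\nu)$. Along a subsequence, $W_\nu/\|W_\nu\|$ tends to some $Z$ in the weak operator topology. Since $\Pi$ has finite rank, $\Pi Z\Pi^*\ne0$.

*Step 2: vanishing traces.* Consider the closed subspace of the trace class

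$$
\mathcal I=\{B:\operatorname{tr}(WBW'Z)=0\ \text{ for all }W,W'\in\mathcal S\}.
$$

We claim that $Q\in\mathcal I$. Let $B=WQW'$ have singular values $s_i$, and let $\mu_i$ be the eigenvalues of $BW_\nu$. We have $|\mu_i|\le\operatorname{spr}(QW'W_\nu W)\le1$.

By Lidskii's theorem the trace is the sum of the eigenvalues. By Weyl's inequality, $\prod(1+|\mu_i|)$ is at most the corresponding product over the singular values of $BW_\nu$; see [12] for both. Hence

$$
|\operatorname{tr}(BW_\nu)|\le2\sum_i\log(1+|\mu_i|)\le2\sum_i\log(1+\|W_\nu\|s_i).
$$

Since $\sum s_i<\infty$, the last sum is $o(\|W_\nu\|)$ by dominated convergence. Thus $\operatorname{tr}(BZ)=0$.

*Step 3: invariance.* The space $\mathcal I$ is invariant under left and right multiplication by $\mathcal S$. The operators with this property form a linear space closed under bounded strong limits. For real bounded $P$,

$$
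\mathcal D_P=-\lim_{t\downarrow0}\lim_{\delta\to0}\frac{\Phi_{U+\delta P}(t)-\mathscr T(t)}{\delta t}
$$

is an iterated limit of this kind. So $\mathcal I$ is invariant under multiplication by every $\mathscr T(t)$ and, by linearity, by every $\mathcal D_P$ with $P$ complex.

*Step 4: an element of rank one.* The operator $\mathscr A$ has compact resolvent. Its eigenvalues are the zeros of $\det(sI-F+LN\Psi(s)M)$, where $\Psi(s)$ is the transition matrix over $[0,1]$ of $\Lambda\varphi'=-(sI+SUT)\varphi$. This determinant is entire of exponential type and is asymptotic to $s^{n_\chi}$ as $s\to+\infty$. By Hadamard's theorem it has a zero $s_0$.

By Laplace transformation and analytic continuation, $(s-\mathscr A)^{-1}Q\in\mathcal I$ on the resolvent set. Let $Y$ be the leading Laurent coefficient of the resolvent at $s_0$. Since $YQ=e^{(s_0-\omega)\theta}Y$, we get $Y\in\mathcal I$.

Write $Y=\sum_a\varphi_a\tilde\varphi_a^*$, where the $\varphi_a$ are independent eigenvectors of $\mathscr A$ for $s_0$, and the $\tilde\varphi_a$ are independent eigenvectors of $\mathscr A^*$ for $\bar s_0$. We use the same symbols for their distributed components. For any eigenvectors $\varphi$ of $\mathscr A$ and $\tilde\varphi$ of $\mathscr A^*$, Assumption 2 makes $T\varphi$ and $S^\top\tilde\varphi$ analytic and not identically zero. They are therefore nonzero almost everywhere. Now

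$$
Y\mathcal D_PY=\sum_{a,b}\Big(\int_0^1\tilde\varphi_a^*SPT\varphi_b\,dz\Big)\varphi_a\tilde\varphi_b^*\in\mathcal I .
$$

Choose $z_0$ where $p=S^\top\tilde\varphi_1(z_0)$ and $q=T\varphi_1(z_0)$ are nonzero. Let $P$ tend to $pq^*$ times the Dirac mass at $z_0$. The limit is a nonzero operator $\varphi\tilde\varphi^*\in\mathcal I$, where $\varphi$ and $\tilde\varphi$ are again eigenvectors.

*Step 5: conclusion.* Since $T\varphi\ne0$ almost everywhere, the functions $PT\varphi$ are dense in $\mathcal L^2$. By controllability, the vectors $v=\mathscr T(t)\mathcal D_P\varphi$ span a dense subspace of $\mathcal X$. In the same way, by observability, so do the vectors $\tilde v=\mathscr T(t')^*\mathcal D_{P'}^*\tilde\varphi$. Step 3 gives $v\tilde v^*\in\mathcal I$, so $\tilde v^*Zv=0$. Hence $Z=0$, contradicting Step 1. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\omega<\omega^\star$ and $\eta>0$. There are a smooth $f\in\mathcal F$, a period $p>0$, and a smooth $p$-periodic input with $\sup|w|\le\eta$, such that the solution $x$ of (1) from rest is $p$-periodic and*

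$$
\operatorname{spr}\Phi_{Df(Tx)}(p)>e^{\omega p}. \tag{13}
$$

*Thus $\omega^\star$ is the supremum of $p^{-1}\log\operatorname{spr}\Phi_{Df(Tx)}(p)$ over such trajectories. If $\omega^\star>0$, then $f$ and $w$ can be chosen so that the solution $\epsilon=0$ of (2) is Lyapunov unstable in $\mathcal X$.*

*Proof.* Apply Proposition 1 with $\theta=3\tau+3$ to obtain a time $t_1$ and a field $\Delta$. Put $c=\tau+t_1$ and $p=c+2\tau+3$. Let $\bar\Delta(t,z)=\Delta(t-\tau,z)$ for $t\in[\tau,c]$, and $\bar\Delta=U$ otherwise. Then $\operatorname{spr}\Phi_{\bar\Delta}(p)>e^{\omega p}$.

The spectral radius is norm continuous at compact operators. By Lemma 1(3), it is enough to approximate $\bar\Delta$ in measure on $[0,p]\times[0,1]$ along a trajectory that starts and ends at rest.

*Step 1: the region $\xi\le c$.* Fix a tolerance $\delta$. Theorem 1 gives a truncation $f(y)=Uy+g(y)$ and an input $w^0$ that approximate $\bar\Delta$ on $\Sigma_c$ to this tolerance. Where $\xi\le0$, we have $Tx=0$ and $Df(Tx)=U=\bar\Delta$ almost everywhere.

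The state $\chi^0(c)$ lies in the reachable subspace of $(A,E)$. We can therefore add to $w^0$ a smooth control, supported in $(c,c+1)$, that brings $\chi^0$ to zero. By causality, neither this change nor those below affect the argument $Tx$ on $\xi\le c$.

*Step 2: a masking input.* Consider the linear plant with nonlinearity $y\mapsto Uy$, and let $\Sigma'=\{c<\xi<c+\tau+1\}$. Take the pulses $w_h(\cdot-c-ih)$ with $0\le ih<\tau+1$. For small $h$, Lemma 3 with the zero template shows that at least one of their responses has $Tx\ne0$ at each point of $\Sigma'$, outside a set of measure $\delta$.

By Fubini's theorem, almost every linear combination $w^1$ of these pulses has a response $x^1$ with $Tx^1\ne0$ on $\Sigma'$, outside a set of measure $\delta$. Fix such a combination. Add to it a smooth control, supported in $(c+\tau+2,c+\tau+3)$, that brings its ODE state to zero.

*Step 3: the region $\xi>c$.* Apply $w=w^0+Rw^1$ to the nonlinear plant and write $x=Rx^1+\tilde x$. Then

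$$
\partial_t\tilde x+\Lambda\partial_z\tilde x+SUT\tilde x=-Sg(Tx),\qquad\tilde x(t,0)=M\chi^0(t).
$$

Since $g$ is bounded, $\tilde x$ is bounded uniformly in $R$. At each point where $Tx^1\ne0$, both $g(Tx)$ and $Dg(Tx)$ therefore vanish for large $R$. Where $Tx^1=0$, we have $Tx=T\tilde x$ and $|g(Tx)|\le|T\tilde x|$.

Thus $\tilde x$ solves the PDE in (3), for some field depending on $R$, with an added source that tends to zero in $\mathcal L^2$ as $R\to\infty$. Its inflow vanishes after time $c+1$. By Lemma 1(1) and Duhamel's formula, $\tilde x\to0$ in $\mathcal L^2$ on $[c+1+\tau,p]\times[0,1]$. As $Dg$ vanishes near zero, $Dg(Tx)\to0$ in measure on this rectangle.

The rectangle and $\Sigma'\cap\{Tx^1\ne0\}$ cover $\{\xi>c,\ t\le p\}$ up to measure $\delta$. So (13) holds for small $\delta$ and large $R$.

*Step 4: periodicity and size.* The state $\chi$ vanishes on $[p-\tau,p]$, so $x(p,\cdot)=0$. The input and the solution therefore extend periodically. Replacing $(f,w)$ by $(\beta f(\cdot/\beta),\beta w)$ multiplies the solution by $\beta$ and preserves both $\mathcal F$ and the field $Df(Tx)$. A small $\beta>0$ gives $\sup|w|\le\eta$. The statement on the supremum follows because no periodic field has an exponent above $\omega^\star$.

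*Step 5: instability.* If $\omega^\star>0$, take $\omega=0$. Since $D^2f$ is bounded, the period map $\mathcal P$ of (2) is continuous on $\mathcal X_\infty$ and satisfies

$$
\|\mathcal P(v)-\Phi_{Df(Tx)}(p)v\|_\infty\le\kappa\|v\|_\infty^2 .
$$

By Lemma 1(2), the unstable eigenvector lies in $\mathcal X_\infty$. A fixed point of a continuous map on a Banach space is unstable if the linear part has spectral radius above one and the remainder is quadratic [13, Theorem 5.1.5]. Finally, $\|\mathcal P(v)\|_\infty\le\kappa\|v\|$ by Lemma 1, so instability in $\mathcal X_\infty$ implies instability in $\mathcal X$. ∎

## V. Examples

Both examples are written in the original coordinates, where $U_1=0$ and $U_2=\beta/2$ give the slopes $[0,\beta]$.

**Example 1** (time-invariant slopes do not decide convergence). Let all dimensions be one, with $A=K_1=0$ and $\Lambda=S=T=M=E=C=N=1$. For $t\ge1$, system (3) reduces to

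$$
\dot\epsilon_\chi(t)=-k(t)\epsilon_\chi(t-1),
$$

where $k$ can be any measurable function with values in $[Le^{-\beta},L]$. Take $3/2<L<\pi/2$. Every time-invariant field gives a constant $k\in(0,\pi/2)$, and hence exponential stability.

Now use the classical pattern behind Myshkis's constant $3/2$ [14]. Alternate $k=0$ for one time unit with $k=L$ for $1+1/L$ units. Direct integration shows that each period multiplies $\epsilon_\chi$ by $1/2-L<-1$. An unstable multiplier persists when $0$ is replaced by $Le^{-\beta}$ with $\beta$ large, so $\omega^\star>0$.

Assumption 1 and the conditions of Lemma 4 hold. By Theorem 3, an arbitrarily small periodic input destabilizes the observer for some smooth nonlinearity in the sector, although $w$ does not appear in (2).

**Example 2** (Assumption 1 cannot be omitted). Take slopes in $[0,1]$, a parameter $\sigma\ge0$, and

$$
A=0_{2\times2},\quad E=\begin{bmatrix}1\\0\end{bmatrix},\quad M=\begin{bmatrix}1&1\\1&0\\1&0\end{bmatrix},\quad S=\begin{bmatrix}\sigma\\1\\1\end{bmatrix},
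$$

$$
\Lambda^{-1}=\operatorname{diag}(1,\,2+z,\,3-z),\quad T=[1\ \ 0\ \ 0],\quad C=[0\ \ 1\ \ 0],\quad N=[1\ \ 8\ \ {-8}].
$$

Then $F=-K_1[1\ \ 0]$, and the second ODE state is undetectable from $y_1$. Assumption 1 holds exactly when $\sigma>0$.

Let $\Delta=\vartheta\mathbf 1_{z>1/2}$ and $\epsilon_\chi=(0,1)$. The stationary solution of the PDE in (3) has a positive nonincreasing first component $\epsilon_1$, and

$$
N\epsilon_x(1)=\epsilon_1(1)-8\vartheta\int_{1/2}^1(2z-1)\epsilon_1(z)\,dz .
$$

This equals $1$ at $\vartheta=0$ and is at most $-\epsilon_1(1)$ at $\vartheta=1$. For some $\vartheta$, system (3) thus has a nonzero equilibrium, whatever the gains. So $\omega^\star\ge0$. By Theorem 2, *for every $\sigma>0$ no gains achieve (11) for $f^\star$.*

Now let $\sigma=0$, $K_1=(1,0)^\top$ and $L=(0,\ell)^\top$ with $\ell=10^{-2}$. Write $\epsilon_\chi=(v_1,v_2)$ and $v=v_1+v_2$, so that $\dot v_1=-v_1$. The first channel is a travelling wave. The increment of $f$ in (2) therefore has the form $q(t-z)$, with $|q(s)|\le|v(s)|$ for $s\ge0$. For $t\ge5/2$,

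$$
\dot v=-v_1-\ell v(t-1)+8\ell\int q(t-s)\,(\mu_2-\mu_3)(ds).
$$

Here $\mu_j$ is the image of $dz/\lambda_j$ under $z\mapsto z+\int_z^1\lambda_j^{-1}$. Both measures have mass $5/2$ and support in $[1,5/2]$. Put $k(s)=(\mu_2-\mu_3)([1,s])$ and

$$
a(t)=v(t)-\ell\int_{t-1}^tv(s)\,ds-8\ell\int_1^{5/2}k(s)q(t-s)\,ds .
$$

Since $|k|\le5/2$, we obtain

$$
\dot a=-\ell a+\ell(a-v)-v_1,\qquad|a(t)-v(t)|\le31\ell\max_{[t-5/2,t]}|v| .
$$

With $\alpha=10^{-3}$ and $m(t)=\max_{s\le t}e^{\alpha s}|v(s)|$, variation of constants gives

$$
m(t)\le\kappa\|\epsilon(0)\|+31\ell e^{5\alpha/2}\Big(1+\frac\ell{\ell-\alpha}\Big)m(t)\le\kappa\|\epsilon(0)\|+0.7\,m(t).
$$

Together with Lemma 1(1), this shows that *for $\sigma=0$ estimate (11) holds for every $f$ in the sector and every input*, although $\omega^\star\ge0$. The plant equation does help in this case, but an arbitrarily small coupling removes the benefit.

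## VI. Conclusion

The relaxation behind the observer analysis of [1] has been shown to be exact over the sector under Assumption 1. One nonlinearity and a small scalar boundary input reproduce its worst transients. Under Assumption 2 as well, periodic inputs approach its worst growth rate. For plants satisfying Assumption 1, the conservatism of the matrix inequalities in [1], viewed as tests for the whole sector, comes only from how stability of the relaxed system is certified. We have not classified the plants that violate Assumption 1, and we do not know whether Theorem 3 needs Assumption 2.

## Appendix: Auxiliary Results

*Proof of Lemma 1.*

(1) The bound on $\mathcal X$ follows from the Dyson series, since the operators $\mathcal D_{\Delta(t,\cdot)-U}$ are uniformly bounded. This bounds $\epsilon_\chi$, and integration along characteristics then gives the bound on $\mathcal X_\infty$.

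For $t\ge\tau$, consider the region

$$
\Big\{(s,z):\ t-\tau+\int_0^z\max_j\lambda_j^{-1}\le s\le t\Big\}.
$$

Every backward characteristic stays in it until reaching $z=0$. In this region the PDE is a Volterra equation in $z$ whose only datum is the inflow on $[t-\tau,t]$. Its Picard series converges in $\mathcal L^2$ and in $\mathcal L^\infty$, uniformly in the field. This gives the stated estimate.

(2) The inequality follows from (1). On a finite measure space, a bounded operator from $\mathcal L^2$ to $\mathcal L^\infty$ is Hilbert–Schmidt on $\mathcal L^2$. A product of two Hilbert–Schmidt operators is of trace class.

(3) We may pass to a subsequence converging almost everywhere. For almost every $s$, the operators $\mathcal D_{\Delta_\nu(s,\cdot)-U}$ and their adjoints then converge strongly. Dominated convergence in the Dyson series gives strong convergence of $\Phi_{\Delta_\nu}(t)$ and of its adjoint.

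For $t\ge2\tau$, write $\Phi_{\Delta_\nu}(t)=B_\nu A_\nu$ with $A_\nu=\Phi_{\Delta_\nu}(\tau)$ and $B_\nu=\Phi_{\Delta_\nu}(t,\tau)$. Define $A_\infty$ and $B_\infty$ likewise from $\Delta$. Duhamel's formula, (1) and (2) give

$$
\|(B_\nu-B_\infty)A_\nu\|\le\kappa\|\Delta_\nu-\Delta\|_{\mathcal L^2}\to0 .
$$

Also $\|B_\infty(A_\nu-A_\infty)\|\to0$, because $B_\infty$ is compact and $A_\nu^*\to A_\infty^*$ strongly.

(4) Let $\epsilon^0$ solve the PDE in (3) with the given initial value and zero inflow. It vanishes after time $\tau$. The energy estimate with weight $\Lambda^{-1}$ bounds its outflow in $\mathcal L^2(0,\tau)$ by $\kappa\|\epsilon(0)\|$. Subtracting $(\epsilon^0,0)$ from $\epsilon$ and using variation of constants, we get

$$
\epsilon_\chi(t)=\Pi\Phi_\Delta(t)\Pi^*\epsilon_\chi(0)-\int_0^{\min(t,\tau)}\Pi\Phi_\Delta(t,s)\Pi^*LN\epsilon^0(s,1)\,ds .
$$

Hence $e^{-\omega s}|\epsilon_\chi(s)|\le\kappa\gamma_\omega(t)\|\epsilon(0)\|$ for $s\le t$. For $t\ge\tau$, the claim follows from (1). For $t\le\tau$, it follows from local boundedness and $\gamma_\omega\ge1$. ∎

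*Proof of Lemma 4.* Suppose that $T\epsilon_x\equiv0$ along an orbit of $\mathscr T$. The components of $\epsilon_x$ are then travelling waves $u_j(t-z/\lambda_j)$, and

$$
\sum_jT_ju_j(t-z/\lambda_j)=0 .
$$

Apply $\prod_{i\ne j}(\partial_t+\lambda_i\partial_z)$ in the sense of distributions. This gives $u_j^{(n_x-1)}=0$, so each $u_j$ is a polynomial on $(-1/\lambda_j,\infty)$.

It follows that $v=\epsilon_\chi^{(n_x)}$ satisfies $\dot v=Fv$ and $Mv=0$. By observability of $(F,M)$, we get $v=0$, so $\epsilon_\chi$ is a polynomial. If it were nonzero, its leading coefficient would lie in $\ker(F-LNM)$. Hence $\epsilon_\chi=0$, and every $u_j$ vanishes.

The adjoint operator is

$$
\mathscr A^*(p,q)=\big((\Lambda p)'-T^\top U^\top S^\top p,\ F^\top q+M^\top\Lambda p(0)\big),\qquad\Lambda p(1)=-(LN)^\top q .
$$

In the variable $\Lambda p(1-z)$, the adjoint system has the same form as before, with $(F,M,LN,T)$ replaced by $(F^\top,-(LN)^\top,-M^\top,S^\top\Lambda^{-1})$. The same argument proves controllability. ∎
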